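# The Price of a Relay in Resource-Constrained Multi-Source Status Updating: Constant, Logarithmic, and Square-Root Excess AoI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaying system of Zakeri, Moltafet, Leinonen, and Codreanu, in which $I$ sources reach a destination over two unreliable links that share an average transmission budget. If $c$ is the largest feasible throughput, the average age of information (AoI) of equally weighted sources is at least $I/(2c)$. We ask how far above this value the optimum lies as $I\to\infty$. We assume uncapped ages, a fixed budget, fixed link reliabilities in $(0,1)$, and Bernoulli arrival rates bounded away from zero. The excess is bounded unless the budget is exactly the one at which the throughput saturates. At that budget it is $\Theta(1)$ if the first link is weaker, $\Theta(\sqrt I)$ if the links are equal, and an explicit multiple of $\log I$, up to $O(1)$, if the second link is weaker. For unequal links without a budget, we find the optimal AoI up to $o(1)$. Low-complexity policies attain these values. By contrast, the existing drift-plus-penalty policy and a greedy policy previously stated to be optimal can lose an asymptotic factor of at least $9/8$ with identical sources.

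## I. Introduction

A relay that serves many sources needs a stock of undelivered updates, since otherwise its outgoing link sometimes has nothing useful to send. This stock ages while it waits. The transmitter can replace old stock with fresh updates, but each replacement costs transmissions.

Zakeri *et al.* [1] introduced a model in which all of these effects are present. It has a full-duplex relay with one buffer per source, two unreliable links, and a single budget for the transmissions on both links. They treat the problem as a constrained Markov decision process (CMDP), whose size is exponential in the number of sources. For large systems they propose a drift-plus-penalty scheduling policy (DPP-SP), which is nearly optimal in their two-source experiments.

In this paper, we ask *how much AoI the relay costs beyond what the limited throughput explains*. The answer depends on which link comes first and on whether the budget leaves room to waste packets.

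### A. Contributions

The following results hold for uncapped ages, link reliabilities in $(0,1)$, arrival rates bounded away from zero, and sufficiently many sources.

- For equal weights, we determine the order of the excess AoI for every budget. When the second link is weaker, we determine the excess up to an additive constant (Theorem 1). The orders extend to finitely many fixed weight classes (Corollary 1).
- For equal weights and no budget, we find the optimal AoI up to $o(1)$ when the links differ. For equal links, we locate the coefficient of $\sqrt I$ within a factor $1.33$ (Theorem 2).
- We give two low-complexity policies that attain the upper bounds. One holds a small stock at the relay, and the other deliberately abandons packets.
- We show that DPP-SP is not asymptotically optimal, even with equal weights, an arrival in every slot, and no budget (Theorem 3).

### B. Related Works

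For one hop, the throughput lower bound and the optimality of serving the oldest source in symmetric systems appear in [3]; see also [4]. With stochastic arrivals, [5] gives constant-factor guarantees, and [6] shows that round robin is asymptotically optimal for many equally weighted sources. For a single source, [7] studies last-generated-first-served policies in multi-hop networks, and [8] studies a resource-constrained half-duplex relay. For multiple sources and hops, [9] optimizes stationary randomized policies and proposes age-difference and age-debt heuristics. The multi-relay lower bound in [10] assumes an ideal second hop. To our knowledge, no earlier work gives matching bounds on the excess caused by a second unreliable hop.

The closest works are [1] and [2]. Theorem 4 in the arXiv version of [2] states that a greedy rule is optimal for identical generate-at-will sources, with any error probability on each hop. The rule samples the source that is oldest at the relay and forwards the source with the largest age gap. Our Theorem 3 shows that this statement does not hold in that generality.

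Several ingredients come from queueing theory. Logarithmic backlogs occur in online admission control [11] and as safety stocks [12], and square-root tradeoffs occur in power control [13]. Serving the newest packet while abandoning others is used in [14] to reduce delay. These results do not give our bounds, because here packets can be overwritten after admission and every source must be served regularly.

### C. Organization

Section II gives the model and the main results. Section III derives the lower bounds, and Section IV presents the policies. Section V treats DPP-SP, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1] without its cap on the ages. At the start of each slot $t\ge1$, a packet of source $i\in\{1,\dots,I\}$ arrives at the transmitter with probability $\mu_i\ge\mu>0$. The transmitter and the relay each keep the latest packet of each source.

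*Wireless channels:* The link states $\rho_1[t]$ and $\rho_2[t]$ are Bernoulli with means $p_1,p_2\in(0,1)$. All arrivals and link states are independent. A transmission succeeds when its link state is $1$, and the outcome becomes known after the slot.

*Decision variables:* A causal, possibly randomized, controller chooses the sources $\alpha[t]$ and $\beta[t]$ sent on the two links. The value $0$ means that the link is idle.

*Age of information:* Let $\theta_i,\psi_i,\delta_i$ be the ages of source $i$ at the transmitter, the relay, and the destination. All are $0$ at $t=0$. The age $\theta_i$ resets to $0$ at an arrival and otherwise grows by one. The other ages evolve as

$$
\psi_i[t+1]=\begin{cases}\theta_i[t]+1,&\alpha[t]=i,\ \rho_1[t]=1,\\ \psi_i[t]+1,&\text{otherwise,}\end{cases}
\qquad
\delta_i[t+1]=\begin{cases}\psi_i[t]+1,&\beta[t]=i,\ \rho_2[t]=1,\\ \delta_i[t]+1,&\text{otherwise.}\end{cases}
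$$

### B. Problem Formulation

Given positive weights $w_i$ summing to $1$ and a budget $\Gamma\in(0,2]$, let $\delta^*$ be the optimal value of

$$
\begin{aligned}
\text{minimize}\quad&\bar\delta=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_i w_i\,\mathbb E\,\delta_i[t]\\
\text{subject to}\quad&\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\left\{\mathbf 1_{\{\alpha[t]\ne0\}}+\mathbf 1_{\{\beta[t]\ne0\}}\right\}\le\Gamma .
\end{aligned}\tag{1}
$$

The constraint is vacuous for $\Gamma=2$. Unless stated otherwise, $w_i=1/I$. Define

$$
\Gamma^*=1+\frac{\min(p_1,p_2)}{\max(p_1,p_2)},\qquad
c=\min\Big\{p_1,\ p_2,\ \frac{\Gamma p_1p_2}{p_1+p_2}\Big\},
$$

$$
\omega=|\Gamma-\Gamma^*|,\qquad r=\frac{p_1(1-p_2)}{p_2(1-p_1)} .
$$

The throughput $c$ grows linearly with $\Gamma$ up to $\Gamma^*$ and is constant afterwards. For equal weights, the *excess AoI* is

$$R=\delta^*-\frac{I}{2c}.$$

We write $x_+=\max(x,0)$ and set $1/0=\infty$.

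### C. Main Results

**Theorem 1.** *Fix $p_1,p_2\in(0,1)$, $\mu>0$, and $\Gamma_0>0$. For equal weights, $\Gamma\in[\Gamma_0,2]$, and $I\ge I_0$,*

$$
R=\begin{cases}
\Theta(1),&p_1<p_2,\\[2pt]
\Theta\big(\min\{\sqrt I,\,1/\omega\}\big),&p_1=p_2,\\[2pt]
\dfrac1{p_2}\log_r\min\{I,\,1/\omega\}+O(1),&p_1>p_2 .
\end{cases}
$$

*The implied constants depend only on $p_1,p_2,\mu,\Gamma_0$. So does $I_0$, except that it also depends on $\Gamma$ when $p_1>p_2$ and $\Gamma>\Gamma^*$.*

Exchanging two unequal links changes neither $c$ nor $\Gamma^*$. At $\Gamma=\Gamma^*$, however, it decides whether the excess is bounded.

**Theorem 2.** *Let the weights be equal, fix $p_1,p_2,\mu,\Gamma$, and let $I\to\infty$.*

*(a) If $p_1<p_2$ and $\Gamma\ge\Gamma^*$, or if $p_1>p_2$ and $\Gamma=2$, then*

$$\delta^*=\frac{I+1}{2c}+\frac{1-c}{|p_1-p_2|}+o(1).$$

*(b) If $p_1=p_2=p$ and $\Gamma=2$, then*

$$\frac4{3\sqrt\pi}-o(1)\le\frac{pR}{\sqrt{(1-p)I}}\le1+o(1).$$

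In (a), the arrival rates do not affect even the constant term. For general weights, put $S=\sum_i\sqrt{w_i}$.

**Corollary 1.** *Fix $p_1,p_2,\mu,\Gamma$. Suppose the sources form finitely many classes, with equal weights within each class, fixed positive fractions of the sources, and fixed weight ratios. As $I\to\infty$, the difference $\delta^*-S^2/(2c)$ is $\Theta(\sqrt I)$ if $p_1=p_2$ and $\Gamma=2$. It is $\Theta(\log I)$ if $p_1>p_2$ and $\Gamma=\Gamma^*$, and $\Theta(1)$ otherwise.*

## III. Lower Bounds for Problem (1)

Fix a slot $u\ge1$. Call a source *stale* if the destination has no packet of that source generated in slot $u$ or later. The number of stale sources at time $u+T$ is

$$U_u(T)=|\{i:\delta_i[u+T]>T\}|.$$

Since $\delta_i[t]\le t$,

$$\sum_{t=1}^n\sum_i\delta_i[t]=\sum_{u=1}^n\sum_{T=0}^{n-u}U_u(T).\tag{2}$$

### A. A Passage-Time Bound

Consider an initially empty queue. In each slot it first releases a packet with probability $p$ if it is nonempty, and then receives a packet with probability $\lambda$. Let $D^\circ(T)$ be the number of departures in the first $T$ slots, and define

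$$\Lambda_I(\lambda,p)=\frac1I\sum_{T\ge0}\mathbb E\,(I-D^\circ(T))_+ .$$

**Lemma 1.** *If $\lambda\ne p$, then*

$$\Lambda_I(\lambda,p)\le\frac{I+1}{2\min(\lambda,p)}+\frac{1-\min(\lambda,p)}{|\lambda-p|},$$

*and for fixed $\lambda,p$ the difference between the two sides tends to $0$. Moreover,*

$$\Lambda_I(p,p)=\frac I{2p}+\Big(\frac4{3\sqrt\pi}+o(1)\Big)\frac{\sqrt{(1-p)I}}{p}.$$

*Proof.* See Appendix A. ∎

**Proposition 1.** *For equal weights, $\delta^*\ge\Lambda_I(p_1,p_2)$.*

*Proof.* Order by first delivery the packets that cross both links from slot $u$ onward. The $k$-th is delivered in a slot with $\rho_2=1$. That slot is later than the previous delivery, and later than the $k$-th slot from $u$ onward with $\rho_1=1$.

By induction, this delivery is no earlier than the $k$-th departure of the queue driven by $\rho_1,\rho_2$ from slot $u$. Hence $U_u(T)\ge(I-D^\circ(T))_+$. Take expectations in (2) and use monotone convergence. ∎

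### B. A Bound That Accounts for the Budget

Proposition 1 ignores the budget and is symmetric in the two links. The next bound captures the cost of keeping a stock and of replacing it.

**Proposition 2.** *Let the weights be arbitrary, let $\Gamma\ge\Gamma_0$, and put $X=S/(c\sqrt{w_{\min}})$. For every feasible policy there is a nondecreasing function $\Delta(\tau)\ge c\min\{\tau,1\}$ such that*

$$\bar\delta\ge\frac{S^2}{2c}+w_{\min}\int_0^X\Delta(\tau)\,d\tau.\tag{3}$$

*For all $\tau\ge1$, with a constant $C=C(p_1,p_2,\Gamma_0)$,*

$$
\Delta(\tau)\ge\begin{cases}\log_r\min\{\tau,1/\omega\}-C,&p_1>p_2,\\ C^{-1}\min\{\sqrt\tau,1/\omega\},&p_1=p_2.\end{cases}\tag{4}
$$

*Proof.* See Appendix B. ∎

## IV. Low-Complexity Scheduling Policies for Problem (1)

**Remark 1.** A policy designed for $\mu_i=1$ can be run on the nominal ages that it would see if a packet arrived in every slot. Its decisions are then independent of the true arrivals. The true destination age exceeds the nominal one by $\theta_i[v]$, where $v$ is the slot in which the packet left the transmitter. This adds at most $(1-\mu)/\mu$ to $\bar\delta$. For upper bounds with an $O(1)$ error, we may therefore assume $\mu_i=1$.

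### A. The Threshold Policy

Assume $p_1\ge p_2$. Fix a real $k>0$ and put $K=\lceil k\rceil$. Let $Z[t]$ be the number of undelivered packets at the relay.

- The transmitter serves the sources cyclically and moves on after each success. It transmits with probability $\min\{1,(k-Z[t])_+\}$.
- The relay sends undelivered packets in order of reception and is idle when there are none.

Then $Z$ is an irreducible aperiodic birth–death chain on $\{0,\dots,K\}$. Let $(\pi_z)$ be its stationary law and $\bar z$ its mean. The throughput is $f=p_2(1-\pi_0)$, and the policy uses $f/p_1+f/p_2$ transmissions per slot. It is therefore feasible when $f\le c$.

**Proposition 3.** *We have $\pi_z\ge\pi_0r^z$ for $0\le z\le K-2$. If $I\ge5$ and $K\le\sqrt I+2$, then*

$$\bar\delta\le\frac{(I+\bar z)^2}{2fI}+O(1),\tag{5}$$

*where the constant depends only on $\mu$ and on a positive lower bound for $f$.*

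*Proof.* See Appendix C. ∎

### B. The Stack Policy

Let $L=\lceil\ln^2I\rceil$, with $I$ large enough that $I\ge2L$. A packet received by the relay in slot $v$ is *pending* in slots $v+1,\dots,v+L$, or until it is delivered. Its source is pending during the same slots. Mark each arrival of source $i$ independently with probability $\mu/\mu_i$, so that marked arrivals have the common rate $\mu$.

- The relay sends the most recently received pending packet.
- An *activity rule* decides whether the transmitter is active. An active transmitter looks at the $L$ non-pending sources with the largest $\delta_i$. Among them it sends the oldest source that has a marked arrival in the current slot, if there is one.

Every packet is fresh when it leaves the transmitter, and no pending packet is overwritten. Let $A_t$ indicate a reception at the relay in slot $t$. Let $D_u^\circ(T)$ count the departures in $T$ slots of a queue that is empty at slot $u$ and is driven by $A_t$ and $\rho_2[t]$.

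The next lemma shows that expiry and the choice of sources cost almost nothing.

**Lemma 2.** *Suppose there are positive constants $s,C,\kappa$, independent of $I$, such that the following holds given any history before any slot $v$. The transmitter is active in slot $v$ with probability at least $s$, independently of that slot's arrivals, and*

$$\Pr\Big\{\sum_{t=v}^{v+n-1}(\rho_2[t]-A_t)\in\{0,1\}\Big\}\le Ce^{-\kappa n}\quad\text{for all }n.\tag{6}$$

*Then, whatever the relay does when no packet is pending,*

$$\bar\delta\le\sup_u\frac1I\sum_{T\ge0}\mathbb E\,(I-D_u^\circ(T))_++O(L^3/I).$$

*Proof.* See Appendix D. ∎

We use two activity rules.

- The *constant rule* activates the transmitter independently with probability $s$. The relay is idle when nothing is pending.
- The *counter rule* is for $p_1>p_2$ and $\Gamma>\Gamma^*$, and is run as in Remark 1. The relay transmits in every slot, so $\rho_2[t]$ is always observed. For an integer $K$, the controller keeps a counter with $Z[0]=0$ and
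$$Z[t+1]=\min\{K,\ (Z[t]-\rho_2[t])_++A_t\}.$$
The transmitter is always active when $Z[t]<K$, and is active with probability $\omega$ when $Z[t]=K$.

**Proposition 4.** *(a) If $p_1<p_2$, use the constant rule with $s=c/p_1$. If $p_1>p_2$ and $\Gamma=2$, use it with $s=1$. The policy is feasible and, uniformly in $\Gamma\ge\Gamma_0$,*

$$\bar\delta\le\frac{I+1}{2c}+\frac{1-c}{|sp_1-p_2|}+o(1).$$

*(b) If $p_1>p_2$ and $\Gamma>\Gamma^*$, the counter rule is feasible. For a suitable $K=\log_r(1/\omega)+O(1)$ and all $I\ge I_0(p_1,p_2,\Gamma)$,*

$$\bar\delta\le\frac I{2p_2}+\frac K{p_2}+O(1).$$

*Both $O(1)$ terms are bounded independently of $\Gamma$.*

*Proof.* See Appendix E. ∎

### C. Proofs of the Main Results

*Proof of Theorem 1.* For equal weights, (3) reads $R\ge I^{-1}\int_0^X\Delta$ with $X=I/c$. This always gives $R\ge1/2$. For $p_1=p_2$, integrate (4) over $[X/2,X]$. For $p_1>p_2$, use $\min\{\tau,1/\omega\}\ge(\tau/X)\min\{X,1/\omega\}$ to obtain

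$$R\ge\frac1c\log_r\min\{I,1/\omega\}-O(1).$$

Since $c\le p_2$ and $\omega<2$, this is the required lower bound.

Proposition 4 gives the upper bounds except when $p_1\ge p_2$ and $\Gamma\le\Gamma^*$. In that case $c=p_2(1-\omega/\Gamma^*)$, and we use the threshold policy. The probability $\pi_0$ is continuous in $k$ and tends to $1$ as $k\to0$. By Proposition 3, it tends to $0$ as $k\to\infty$. We can therefore make $\pi_0$ equal to any $\varepsilon\in(0,1)$.

If $p_1>p_2$, take $\varepsilon=\max\{\omega/\Gamma^*,1/I\}$. Then $c-p_2/I\le f\le c$ and $K\le2+\log_r(1/\varepsilon)$. Since $1/f=1/p_2+\varepsilon/f$ and $K\varepsilon=O(1)$, inequality (5) gives $R\le K/p_2+O(1)$.

If $p_1=p_2$, take $\varepsilon=\max\{\omega/\Gamma^*,I^{-1/2}\}$. Then $K\le1+1/\varepsilon$. Either $f=c$, or $\varepsilon=I^{-1/2}$ and $0\le c-f\le\varepsilon$. In both cases (5) gives $R=O(1/\varepsilon)$. ∎

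*Proof of Theorem 2.* Both lower bounds follow from Proposition 1 and Lemma 1. The upper bound in (a) is Proposition 4(a), with $s=1$ in both cases.

For (b), use the threshold policy with $k=K=\lceil\sqrt{(1-p)I}\rceil$. Detailed balance gives $\pi_0=\pi_K=(1-p)\pi_z$ for $0<z<K$. Hence $\pi_0=(1-p)/(K+1-2p)$ and $\bar z=K/2$. By (5),

$$R\le\frac{(1-p)I}{2pK}+\frac K{2p}+O(1)=\frac{\sqrt{(1-p)I}}p+O(1).\qquad∎$$

*Proof of Corollary 1.* The lower bounds follow from Proposition 2, because $w_{\min}=\Theta(1/I)$ and $X=\Theta(I)$.

For the upper bounds, let class $j$ have $I_j$ sources of weight $w^{(j)}$. The numbers $s_j=I_j\sqrt{w^{(j)}}/S$ sum to $1$ and do not depend on $I$. In each slot, assign each link independently to class $j$ with probability $s_j$.

Class $j$ runs the policy from Theorem 1 for the parameters $(s_jp_1,s_jp_2,\Gamma)$. A transmission that it orders is carried out only if the link is assigned to it, and otherwise counts as a failure. The class thus uses at most $s_j\Gamma$ actual transmissions per slot. Its value of $\Gamma^*$ is unchanged, and its value of $c$ is $s_jc$.

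The leading terms add up to $\sum_jw^{(j)}I_j^2/(2s_jc)=S^2/(2c)$, and Theorem 1 bounds the remainders. ∎

### D. Complexity Analysis

The only offline computation is the choice of one threshold. The threshold policy takes $O(1)$ operations per slot. With linear-time selection, the stack policy takes $O(I)$ operations per slot, the same order as DPP-SP.

## V. Suboptimality of DPP-SP and the Greedy Policy

DPP-SP [1] keeps a virtual queue $H[t]$ for the budget. It sends a maximizer of $w_i(\psi_i-\theta_i)$ on the first link and a maximizer of $w_i(\delta_i-\psi_i)$ on the second. Each transmission takes place if a fixed positive multiple of the corresponding maximum is at least $H[t]$.

If $\Gamma=2$ and $H[0]=0$, the virtual queue stays empty. With equal weights and $\mu_i=1$, DPP-SP is then the greedy rule of [2] with one transmission per link.

**Theorem 3.** *Let the weights be equal, $\mu_i=1$, $\Gamma=2$, and $\chi=p_1/p_2\in(1,2)$. Suppose the transmitter always sends a source with the largest $\psi_i$. Then, for any relay policy,*

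$$\liminf_{I\to\infty}\frac{\bar\delta}{\delta^*}\ge1+\frac{(\chi-1)(2-\chi)}{\chi^2}.$$

*The right side equals $9/8$ at $\chi=4/3$.*

*Proof.* See Appendix F. ∎

Such a transmitter cycles faster than the relay can deliver, and a source whose packet is skipped must wait a whole extra cycle. The stack policy instead makes that source eligible again after $L$ slots. For example, at $(p_1,p_2)=(0.8,0.6)$ the optimum is $\frac56I+\frac{17}6+o(1)$, while DPP-SP has AoI at least $\frac{15}{16}I-o(I)$.

**Remark 2.** The policies in [2] are deterministic functions of the current ages and never idle. For $\mu_i=1$ and $s=1$, the stack policy can be taken in that class. A source is pending exactly when $\delta_i>\psi_i$ and $\psi_i\le L$, and Lemma 2 allows the relay's idle slots to be filled. Thus the conflict with [2, Theorem 4] does not come from using a larger class of policies.

## VI. Conclusion

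For many equally weighted sources, we determined the order of the AoI that an unreliable relay adds to the throughput bound. It is bounded except at the saturation budget. There it is logarithmic if the second link is weaker, and of order $\sqrt I$ if the links are equal. Simple policies attain these orders, whereas the greedy rule can have an excess linear in $I$.

We have not determined the exact coefficient of $\sqrt I$, or the constant term outside the cases of Theorem 2(a). Above the saturation budget, our logarithmic upper bound also requires $I$ to be large in terms of $\Gamma$.

## Appendix

### A. Proof of Lemma 1

Let $\tau_k=\min\{T:D^\circ(T)\ge k\}$, so that $I\Lambda_I=\sum_{k\le I}\mathbb E\tau_k$. Let $\xi_j$ and $\eta_j$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $\lambda$ and $p$. The recursion $\tau_k=\max\{\tau_{k-1},\xi_1+\dots+\xi_k\}+\eta_k$ gives the standard representation [15]

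$$\tau_k=\max_{1\le j\le k}(\xi_1+\dots+\xi_j+\eta_j+\dots+\eta_k).$$

Reversing the indices shows that this law is symmetric in $\lambda$ and $p$. We may therefore assume $\lambda\le p$.

Put $V_k=\tau_k-\sum_{j\le k}\xi_j$. The representation gives

$$\mathbb EV_k=\frac1p+\mathbb E\max_{0\le n<k}W_n,$$

where $W$ is a random walk from $0$ with steps distributed as $\eta_1-\xi_1$.

Suppose $\lambda<p$. Then $V_k$ increases in distribution to the unique stationary law of the Lindley recursion $V'=(V-\xi)_++\eta$. This law is geometric with parameter $g=(p-\lambda)/(1-\lambda)$. Indeed, for such a $V$, the variable $(V-\xi)_+$ is $0$ with probability $g/p$ and is otherwise geometric with parameter $g$, and adding $\eta$ restores the law of $V$. Hence $\mathbb E\tau_k-k/\lambda$ increases to $(1-\lambda)/(p-\lambda)$.

Suppose $\lambda=p$. The steps of $W$ are centered with variance $2(1-p)/p^2$. The Kac–Spitzer identity [16] states that

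$$\mathbb E\max_{0\le n\le k}W_n=\sum_{n=1}^k\frac{\mathbb E(W_n)_+}{n}.$$

With the central limit theorem, it gives $\mathbb EV_k\sim\frac2p\sqrt{(1-p)k/\pi}$.

Averaging over $k\le I$ proves both claims. ∎

### B. Proof of Proposition 2

Call each successful transmission on the first link a *copy*. A copy has *delay* $d\ge1$ if it is received in slot $v$ and first delivered in slot $v+d$.

Write $\langle Y\rangle$ for the limit of $n^{-1}\sum_{t\le n}\mathbb EY[t]$. We take these limits along one sequence of horizons, chosen by a diagonal argument so that they exist for the countably many bounded processes below.

*Step 1: Proof of (3).* Let $a$ be the rate of copies, and let $b_{i,d}$ be the rate of copies of source $i$ with delay $d$. Put $F(T)=\sum_i\sum_{d\le T}b_{i,d}$. Decisions are independent of the current link states, so

$$F(T)\le a\le p_1,\qquad F(T)\le p_2,\qquad \frac a{p_1}+\frac{F(T)}{p_2}\le\Gamma.\tag{7}$$

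Thus $\ell(T)=c-F(T)$ is nonnegative and nonincreasing, with $\ell(0)=c$. Define

$$\Delta(\tau)=\int_0^\tau\ell(\lfloor v\rfloor)\,dv=c\tau-\sum_{i,d}b_{i,d}(\tau-d)_+ .$$

This function is nondecreasing and is at least $c\min\{\tau,1\}$.

If $\delta_i[t]\le\tau<t$, then a copy of source $i$ was received no earlier than $t-\tau$ and delivered before $t$. A copy with delay $d$ accounts for at most $(\tau-d)_+$ such times $t$. Integrating over $\tau\in[0,X_i]$ gives

$$\langle\min\{\delta_i,X_i\}\rangle\ge X_i-\frac12\sum_db_{i,d}(X_i-d)_+^2 .$$

Take $X_i=S/(c\sqrt{w_i})\le X$. Then $w_iX_i^2=w_{\min}X^2=S^2/c^2$, and so $w_i(X_i-d)_+^2\le w_{\min}(X-d)_+^2$. Summing with the weights,

$$\bar\delta\ge\frac{S^2}c-w_{\min}\int_0^X(c\tau-\Delta(\tau))\,d\tau,$$

which is (3).

*Step 2: The budget limits the stock.* From now on $p_1\ge p_2$, and $\chi=p_1/p_2$. Fix an integer $T\ge1$. Let $Z[t]$ count the copies received in slots $t-T,\dots,t-1$ and not delivered before $t$, *including those already overwritten*. Then

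$$\langle Z\rangle=\sum_{v=0}^{T-1}(a-F(v))=\Delta(T)+(a-c)T.$$

Since $\Gamma=c/p_1+c/p_2+(\Gamma-\Gamma^*)_+$, the last inequality in (7) yields

$$\langle Z\rangle\le\Delta(T)+T\big(\chi\ell(T)+(\Gamma-\Gamma^*)_+\big).\tag{8}$$

*Step 3: High throughput requires a stock.* Call slot $t$ *used* if the relay transmits one of these $Z[t]$ copies, and *missed* otherwise. Let $\nu_k$ and $m_k$ be the frequencies of used and missed slots with $Z=k$. Put $m=\sum_km_k$. We have $\nu_0=0$ and $p_2(1-m)=F(T)$. Since $p_2-c\le\omega$,

$$p_2m\le\ell(T)+\omega.\tag{9}$$

The process $Z$ rises by at most one per slot. It rises with probability at most $p_1(1-p_2)$ in a used slot, and at most $p_1$ in a missed slot. In a used slot it falls with probability at least $p_2(1-p_1)$. The numbers of upward and downward crossings between $k$ and $k+1$ differ by at most one. Hence

$$p_2(1-p_1)\nu_{k+1}\le p_1(1-p_2)\nu_k+p_1m_k .$$

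Iteration gives $\nu_k\le r^km/(1-p_2)$, and therefore

$$\langle\mathbf 1_{\{Z\le k\}}\rangle\le\frac m{1-p_2}\sum_{j=0}^kr^j.\tag{10}$$

In particular $m>0$, because $Z\le T$.

*Step 4: The case $p_1>p_2$.* By (9), the right side of (10) is at most $r^{k-y}$, where $y=-\log_r(\ell(T)+\omega)-O(1)$. Summing tail frequencies over $0\le k\le y$ gives

$$\langle Z\rangle\ge y-\frac r{r-1}\ge-\log_r(\ell(T)+\omega)-C_1$$

for a constant $C_1\ge0$. Put $h=\chi+1/\ln r>1$. Combine this bound with (8), and apply $\ln x\le x$ to $x=T(\ell(T)+\omega)$. The result is

$$\log_rT-C_1\le\Delta(T)+hT(\ell(T)+\omega).$$

Let $e(T)=\log_rT-C_1-h-\Delta(T)$. For $T\le1/\omega$ we have $e(T)\le hT\ell(T)$. Since $\Delta(T+1)=\Delta(T)+\ell(T)$, it follows that

$$e(T+1)\le\Big(1-\frac1{hT}\Big)e(T)+\frac1{hT}\cdot\frac h{\ln r}.$$

As $e(1)\le0$, induction gives $e(T)\le h/\ln r$ for all integers $1\le T\le1/\omega$. Monotonicity of $\Delta$ now gives the first line of (4).

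*Step 5: The case $p_1=p_2=p$.* Here $r=\chi=1$ and $\Gamma\le\Gamma^*$. Since $T\ell(T)\le\Delta(T)$, inequality (8) gives $\langle Z\rangle\le2\Delta(T)$. By (10),

$$\langle Z\rangle\ge\sum_{j\ge1}\Big(1-\frac{jm}{1-p}\Big)_+\ge\frac{1-p}{2m}-\frac12 .$$

Using (9) and $\Delta(T)\ge c$, we get

$$\Big(2+\frac1{2c}\Big)\Delta(T)\Big(\frac{\Delta(T)}T+\omega\Big)\ge\frac{p(1-p)}2 .$$

So either $\Delta(T)^2/T$ or $\omega\Delta(T)$ is at least a positive constant. This gives the second line of (4). ∎

### C. Proof of Proposition 3

By Remark 1, assume $\mu_i=1$. Let $u_z\le p_1$ be the probability of moving from $z$ to $z+1$. Detailed balance gives

$$\pi_zu_z=p_1\pi_0r^z\quad(0\le z\le K-2),\qquad\pi_{K-1}u_{K-1}=p_2\pi_K.\tag{11}$$

This proves the first claim.

Define $g$ by $g(0)=0$ and

$$g(z+1)-g(z)=-\frac{\pi_0\sum_{j>z}\pi_j}{\pi_zu_z}.$$

By (11) and $p_1\ge p_2$, these increments have absolute value at most $1/p_2$. Detailed balance also shows that the expected one-step change of $g(Z)$ from state $z$ is $\pi_0-\mathbf 1_{\{z=0\}}$.

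Let $N(T)$ be the number of deliveries in slots $u,\dots,u+T-1$. Then

$$M_T=N(T)-fT-p_2\big(g(Z[u+T])-g(Z[u])\big)$$

is a martingale with increments bounded by $2$.

Since $K<I$, no undelivered packet is overwritten, and deliveries follow the cyclic order. All but the first $Z[u]$ of these deliveries carry packets generated from slot $u$ onward. Hence

$$U_u(T)\le(I+Z[u]-N(T))_+ .$$

The expected sum of the right side over $T$ depends only on the law of $Z[u]$, which converges to $(\pi_z)$. By (2), it suffices to bound this sum in stationarity.

Write $I+Z[u]-N(T)=x_T+\zeta_T$, where $x_T=I+\bar z-fT$. Then $\mathbb E\zeta_T=0$ and $|\zeta_T|\le|M_T|+2K$. Therefore

$$\mathbb E(x_T+\zeta_T)_+\le(x_T)_++\mathbb E(|M_T|+2K-|x_T|)_+ .$$

The first terms sum to at most $(I+\bar z)^2/(2f)+I+\bar z$. We split the second terms into two groups.

- There are $O(K)$ values of $T$ with $|x_T|\le4K$. Each contributes $O(\sqrt I)$.
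- For the other values, Azuma's inequality bounds the term by $O\big(\sqrt T\,e^{-x_T^2/(32T)}\big)$. These bounds sum to $O(I)$ over $T\le2(I+\bar z)/f$. Beyond that point $|x_T|\ge fT/2$, and they sum to $O(1)$.

Dividing by $I$ gives (5). ∎

### D. Proof of Lemma 2

Fix $u$ and put $q=s\mu p_1p_2$. Given any history, the following event has probability at least $q$: the oldest non-pending source is sent and received in the current slot, and is delivered in the next slot.

Let $D_u(T)$ count the packets that are received from slot $u$ onward and are delivered while pending before time $u+T$.

*Step 1: The choice of sources.* Let $\sigma\ge u$ be the first slot in which a source that is not stale is sent. Packets that are sent in $[u,\sigma)$ and delivered while pending have distinct sources. Otherwise the first of two such packets would have been delivered before the second was sent, and the source would no longer have been stale. Thus $U_u(T)\le I-D_u(T)$ for $u+T\le\sigma$.

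Every stale source is older than every source that is not stale. At time $\sigma$, therefore, fewer than $L$ non-pending sources are stale. At most $L$ sources are pending. So at most $2L$ stale sources remain, and this number never increases.

Suppose some source is stale at a time $v\ge\sigma$. By slot $v+L$, either the number of stale sources has fallen or some stale source has become non-pending. In the latter case the oldest non-pending source is stale, and with probability at least $q$ it is updated within two more slots. Each decrease thus takes expected time at most $(L+2)/q$. Consequently,

$$\sum_T\mathbb EU_u(T)\le\sum_T\mathbb E(I-D_u(T))_++\frac{4L^2(L+2)}q.\tag{12}$$

*Step 2: Expiry.* Serve the queue that defines $D_u^\circ$ in last-come-first-served order. This does not change its departure count. Let a packet received in slot $v$ leave this queue in slot $v+B$, where $B\le\infty$.

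Older packets do not affect $B$. In the real system, no newer packet expires while this packet is pending. The packet is therefore delivered while pending exactly when $B\le L$, and it is then delivered in slot $v+B$.

If $B=n$, then

$$\sum_{t=v+1}^{v+n}(\rho_2[t]-A_t)=1-A_{v+n}\in\{0,1\}.$$

By (6), $\mathbb E\{D_u^\circ(T)-D_u(T)\}=O(Te^{-\kappa L})$. These errors sum to $o(1)$ over $T\le8I/q$.

For larger $T$, divide time into pairs of slots. This shows that $D_u(T)$ stochastically dominates a binomial variable with parameters $\lfloor T/2\rfloor$ and $q$. By the Chernoff bound, the terms $\mathbb E(I-D_u(T))_+$ with $T>8I/q$ also sum to $o(1)$.

All of these estimates are uniform in $u$, so (12) and (2) prove the lemma. ∎

### E. Proof of Proposition 4

*(a)* The variables $A_t$ are i.i.d., are independent of $\rho_2$, and have mean $\lambda=sp_1(1-(1-\mu)^L)$.

If $p_1<p_2$, the policy uses at most $\lambda/p_1+\lambda/p_2\le c/p_1+c/p_2\le\Gamma$ transmissions per slot. For $\Gamma=2$, feasibility is automatic.

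For large $I$ we have $|\lambda-p_2|\ge|p_1-p_2|/2$, so Hoeffding's inequality gives (6). Lemma 2 then gives $\bar\delta\le\Lambda_I(\lambda,p_2)+o(1)$. Apply Lemma 1, noting that $\lambda=sp_1-o(1/I)$.

*(b)* By Remark 1, assume $\mu_i=\mu=1$. Note that $0<\omega<1$. Define

$$J_t=\mathbf 1_{\{Z[t]=0,\ \rho_2[t]=1\}}-\mathbf 1_{\{Z[t]=K,\ \rho_2[t]=0,\ A_t=1\}}.$$

The counter recursion says that

$$\rho_2[t]-A_t=Z[t]-Z[t+1]+J_t.\tag{13}$$

Since $\Pr\{J_t=-1\}\le\omega p_1$, the rate of receptions is at most $p_2+\omega p_1$. The policy therefore uses at most $p_2/p_1+\omega+1=\Gamma$ transmissions per slot.

*A supermartingale.* Since $p_1>p_2$, we can fix $\gamma>1$, depending only on $p_1,p_2$, such that

$$\big(1+p_2(\gamma-1)\big)\Big(1+\frac{1-p_1}{1-p_2}\Big)\le2.$$

Let $K$ be the least integer with $r^{1-K}\le\omega p_1(1-p_2)(1-1/\gamma)$. Then $K\ge2$ and $K=\log_r(1/\omega)+O(1)$. With $\phi(z)=1+r^{-z}$, we claim that

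$$\mathbb E\{\gamma^{J_t}\phi(Z[t+1])\mid Z[t]=z\}\le\phi(z).\tag{14}$$

When the transmitter is active, $\mathbb Er^{-A_t}=(1-p_1)/(1-p_2)=1/\mathbb Er^{\rho_2[t]}$. This gives equality in (14) for $0<z<K$. For $z=0$, inequality (14) is the condition on $\gamma$. For $z=K$, the left side is at most

$$1-\omega p_1(1-p_2)(1-1/\gamma)+r^{1-K}\le1,$$

so (14) is strict there.

The matrix with entries $\mathbb E\{\gamma^{J_t}\mathbf 1_{\{Z[t+1]=z'\}}\mid Z[t]=z\}$ is nonnegative and irreducible. By (14) and its strictness at $K$, its spectral radius is less than $1$. Hence the expectation of $\gamma^{\sum J_t}$ over $n$ consecutive slots decays exponentially in $n$.

By (13), the event in (6) forces $\sum J_t\ge-K$. Markov's inequality now proves (6). Lemma 2 therefore applies with $s=\omega$ and constants depending on $\Gamma$.

*The departures.* Fix $u$ and put

$$Y=K+1+\sup_{n\ge0}\sum_{t=u}^{u+n-1}J_t .$$

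The maximal inequality for the supermartingale given by (14) yields $\Pr\{Y\ge K+1+x\}\le2\gamma^{-x}$. Thus $\mathbb EY\le K+1+2/(\gamma-1)$.

Call a slot *good* if $\rho_2=1$. Suppose the queue that defines $D_u^\circ$ is empty in a good slot $v$. The number of good slots it has wasted up to and including $v$ is then

$$\sum_{t=u}^v\rho_2[t]-\sum_{t=u}^{v-1}A_t\le Y,$$

by (13). So the queue wastes at most $Y$ good slots in total.

Let $t_k$ be the number of slots from $u$ needed to see $k$ good slots. It has mean $k/p_2$ and variance $O(k)$. We obtain

$$\sum_T(I-D_u^\circ(T))_+\le\sum_{k\le I+Y}t_k\le\sum_{k\le I}t_k+Y\,t_{I+Y}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\{Yt_{I+Y}\}\le\sum_yy\Big(\frac{I+y}{p_2}\Pr\{Y=y\}+\sqrt{\operatorname{Var}(t_{I+y})\Pr\{Y=y\}}\Big)=\frac{I\,\mathbb EY}{p_2}+O(\sqrt I),$$

where the last constant may depend on $\Gamma$. For fixed $\Gamma$, Lemma 2 gives

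$$\bar\delta\le\frac{I+1}{2p_2}+\frac{\mathbb EY}{p_2}+o(1).$$

This proves (b). ∎

### F. Proof of Theorem 3

From slot $1$ onward, a successful transmission makes its source the unique youngest at the relay. The sources therefore succeed in a fixed cyclic order.

Let $v_j$ be the slot of the $j$-th such success. For $j>I$, put $G_j=v_j-v_{j-I}$. This is a sum of $I$ independent geometric variables, with mean $G=I/p_1$ and variance $O(I)$. Since $G_j$ and $G_{j+I}$ are independent,

$$\mathbb E|G_jG_{j+I}-G^2|=O(I^{3/2}).$$

In slots $v_j+1,\dots,v_{j+I}$, the relay age of the source of packet $j$ takes the values $1,\dots,G_{j+I}$. If packet $j$ is never delivered, the destination age exceeds the relay age by at least $G_j$ throughout these slots.

The first $n$ packets can be delivered only in slots up to $v_{n+I}$ with $\rho_2=1$. Almost surely $v_{n+I}\sim n/p_1$ as $n\to\infty$. Hence at least $(1-1/\chi-o(1))n$ of these packets are never delivered. It follows that

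$$\sum_{t\le v_{n+I}}\sum_i\delta_i[t]\ge\sum_{I<j\le n}\Big(\frac{G_{j+I}^2}2-|G_jG_{j+I}-G^2|\Big)+\Big(1-\frac1\chi-o(1)\Big)nG^2 .$$

Divide by $Iv_{n+I}$. The ergodic theorem and Fatou's lemma give

$$\bar\delta\ge\frac I{p_1}\Big(\frac32-\frac1\chi\Big)-O(\sqrt I).$$

By Theorem 2(a), $\delta^*=I/(2p_2)+O(1)$. The limiting ratio is therefore at least

$$\frac{3\chi-2}{\chi^2}=1+\frac{(\chi-1)(2-\chi)}{\chi^2}.\qquad∎$$
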